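# Beyond the Multi-Sphere: Deep Convolutional ResNet Kernels Forget Pixel Directions at a Quasi-Polynomial Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernels of wide convolutional ResNets are usually analyzed on images whose pixels all have the same norm. We show that at large depth this normalization decides what can be learned. Consider $D$-dimensional images, $D\le3$, with independent random pixel norms, such as Gaussian images. For a ReLU network with $L$ blocks and balancing parameter $\alpha$, let $T=L\alpha^2/(1+\alpha^2)$. We prove that (1) the Gaussian process and neural tangent kernels lie within $\exp(-(\log T)^{D+2-o(1)})$ of kernels that see only the pixel norms, and the exponent $D+2$ is exact; (2) learning even a linear function of a Gaussian image therefore takes superpolynomial time and, for the tangent kernel, superpolynomially many samples; (3) the loss is only polynomial when the pixel norms are constant or $D\ge4$. Skip connections with $\alpha=L^{-\gamma}$ leave the exponent unchanged for every $0\le\gamma<1/2$.

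## 1 Introduction

Barzilai, Geifman, Galun and Basri (2023) computed the Gaussian process kernel (ResCGPK) and the neural tangent kernel (ResCNTK) of a convolutional ResNet for arbitrary inputs. They then analyzed both on the *multi-sphere*, where each pixel has unit norm. There they bound the eigenvalues from below, with constants that depend on the depth, and interpret the network as an ensemble of CNNs of all depths. They also show that a balancing parameter $\alpha=L^{-\gamma}$ with $\gamma>1/2$ makes the kernels linear in the limit, and on this basis they recommend $\alpha=1$.

We ask how far these conclusions extend to large depth when pixels are not normalized. In a fully connected ReLU network, the norm of the input factors out of the kernel. In a convolutional network it does not, because each filter mixes pixels of different norms. We show that this mixing erases the *directions* of the pixels faster than any power of the depth, and we determine the rate.

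Our results are stated in terms of the effective depth $T=L\alpha^2/(1+\alpha^2)$.

1. For $D\le3$, every eigenvalue that involves pixel directions is at most $\exp\big(-c(\log T)^{D+2}/(\log\log T)^{D+1}\big)$. This holds for both kernels and all three output heads, with or without skip connections.
2. For uniformly distributed directions, the largest such eigenvalue is at least $\exp(-C(\log T)^{D+2})$.
3. On the multi-sphere, and for large images in dimension $D\ge4$, it is at least $T^{-C}$. So neither hypothesis behind the collapse can be dropped.
4. We deduce lower bounds on training time and sample size with the same exponent, and show that this exponent cannot be raised.

All proofs appear in the Appendix.

## 2 Related Work

Arora et al. (2019) gave recursions for convolutional tangent kernels. Their spectra were studied by Geifman et al. (2022), Xiao (2022) and Cagnetta et al. (2023), and with skip connections by Barzilai et al. (2023). These spectral results take the depth to be fixed and normalize each pixel or patch.

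At large depth, Xiao et al. (2018) expand the covariance of a CNN around a spatially uniform fixed point, and Xiao et al. (2020) describe the resulting tangent kernels. The closest rigorous result we know is due to Hayou et al. (2019). They prove that the normalized tangent kernels of critically initialized networks and of ResNets degenerate at the slow rate $\log L/L$. For convolutional architectures they assume that the first-layer covariance does not depend on position, which excludes the effect studied here. Tamai et al. (2023) relate signal propagation in CNNs to the spatial mean-field theory of absorbing phase transitions. Hayou et al. (2021) study depth-dependent residual scalings, including $\alpha=L^{-1/2}$, for fully connected networks.

Our upper bound uses a density estimate of Rudelson and Vershynin (2015). Our lower bound uses the link between small-ball probabilities and metric entropy, an idea associated with Kuelbs and Li (1993). Polylogarithmic small-ball exponents are familiar for smooth Gaussian processes (Aurzada et al., 2009). The comparison that singles out dimension four resembles the criterion of Harris (1974) for the relevance of disorder.

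## 3 Preliminaries

Pixels are indexed by $(\mathbb Z/N\mathbb Z)^D$, and $d=N^D$. An image $\mathbf x$ has pixels $\mathbf x_i\in\mathbb R^{C_0}$, with *energies* $a_i=\|\mathbf x_i\|^2/C_0$ and *directions* $\mathbf x_i/\|\mathbf x_i\|$. The energies of a second image $\mathbf z$ are denoted $b_i$. Products and functions of arrays are taken pixel by pixel.

### 3.1 Convolutional ResNet kernels

Fix an odd filter width $q\ge3$, and let $P$ average over the centered window of $q^D$ pixels. The first convolution of the first block has width one, so we set $P_0=I$ and $P_l=P$ for $l\ge1$. Put
$$\beta=\frac{\alpha^2}{1+\alpha^2},\qquad T=\beta L,\qquad Q=(1-\beta)I+\beta P^2 .$$
We also allow $\beta=1$, which is the network with its skip connections removed.

Let $\Pi_0=I$ and $\Pi_l=PQ^{l-1}((1-\beta)I+\beta P)$ for $l\ge1$. The normalized pre-activation variances after $l$ blocks, and their geometric mean, are
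$$A_l=\Pi_la,\qquad B_l=\Pi_lb,\qquad M_l=\sqrt{A_lB_l}.$$

The arc-cosine functions (Cho and Saul, 2009) are $\kappa_0(\cos\theta)=1-\theta/\pi$ and $\kappa_1(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. Both have nonnegative Taylor coefficients, and $\kappa_1'=\kappa_0$. Starting from $k_0(i)=\langle\mathbf x_i,\mathbf z_i\rangle/C_0$ and $h_0=0$, define angles by $\cos\theta_l=P_lk_l/M_l$ and set
$$k_{l+1}=(1-\beta)k_l+\beta P\big[M_l\kappa_1(\cos\theta_l)\big],\tag{1}$$
$$h_{l+1}=R_lh_l+\beta P\big[M_l\kappa_1(\cos\theta_l)+M_l\cos\theta_l\,\kappa_0(\cos\theta_l)\big],\tag{2}$$
$$R_l=(1-\beta)I+\beta P\operatorname{diag}(1-\theta_l/\pi)P_l.\tag{3}$$
The matrix $R_l$ is the Jacobian of (1). It is nonnegative, with row sums at most one.

The equivariant ResCGPK is $k_L(0)$, and the equivariant ResCNTK is $k_L(0)+h_L(0)$. These are the formulas in Theorems A.1 and 4.2 of Barzilai et al. (2023), written as forward recursions in $D$ dimensions and divided by $(1+\alpha^2)^L$. The trace kernels average the equivariant ones over common shifts of $\mathbf x$ and $\mathbf z$. The global average pooling (GAP) kernels average them over separate shifts. Below, $\mathcal K$ is any of these six kernels.

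### 3.2 Data

**Assumption E.** The energies $a_i$ are i.i.d. Their common law has mean one, a bounded density and a finite exponential moment.

The directions may have any joint law, which may depend on the energies. We call the data *isotropic* if the directions are i.i.d. uniform and independent of the energies. Standard Gaussian images with $C_0\ge2$ are isotropic and satisfy Assumption E. So do multi-sphere images whose energies are redrawn uniformly from $[1-\epsilon,1+\epsilon]$, for any fixed $\epsilon\in(0,1)$. The multi-sphere itself is the case $a\equiv1$, up to a constant scale.

Unless stated otherwise, the sizes are polynomially related. That is, for a fixed $p\ge2$,
$$L\le T^p,\qquad T^{1/p}\le N\le T^p,\tag{4}$$
and $T\ge T_0$. The threshold $T_0$ and the positive constants $c,C$ depend only on $D,q,C_0,p$ and the energy law.

For independent images $\mathbf x,\mathbf z$, define
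$$\mathcal Q(f)=\mathbb E[f(\mathbf x)\mathcal K(\mathbf x,\mathbf z)f(\mathbf z)],\qquad \lambda^\perp=\sup\{\mathcal Q(f):\ \|f\|_{L^2}=1,\ \mathbb E[f\mid a]=0\}.$$
For isotropic data, the integral operator of $\mathcal K$ preserves the functions of the energies, and $\lambda^\perp$ is its largest eigenvalue on their orthogonal complement. This complement contains every odd function. In particular it contains the unit-norm linear function
$$f_{\rm lin}(\mathbf x)=d^{-1/2}\sum_i x_{i,1}.$$
On the multi-sphere, $\lambda^\perp$ is the largest eigenvalue of nonzero frequency.

## 4 Spectral Bounds

### 4.1 The rate of forgetting

Let $\mathbf x^\circ$ be the image with the same energies as $\mathbf x$ and all directions equal to the first basis vector. The kernel $\mathcal K^\circ(\mathbf x,\mathbf z)=\mathcal K(\mathbf x^\circ,\mathbf z^\circ)$ depends only on the energies.

**Theorem 4.1.** *Let $D\le3$ and let Assumption E hold. There is $c>0$ such that the following holds with*
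$$\delta=\exp\left(-c\,\frac{(\log T)^{D+2}}{(\log\log T)^{D+1}}\right).$$

1. *For any law of the directions, $\lambda^\perp\le\|\mathcal K-\mathcal K^\circ\|_{L^2}\le\delta$.*
2. *For isotropic data, $\lambda^\perp\ge\mathcal Q(f_{\rm lin})\ge\exp(-C(\log T)^{D+2})$.*

For planar Gaussian images and $\alpha=1$, this gives $\lambda^\perp=\exp(-(\log L)^{4+o(1)})$.

The decay does not come from our normalization. Since $\kappa_1(u)\ge u$, the ResCGPK satisfies $\mathbb E\mathcal K^\circ\ge(\mathbb E\sqrt{a_0})^2$. Its top eigenvalue therefore stays bounded below, and so does that of the ResCNTK, which dominates it.

The next theorem shows that the collapse needs large effective depth, varying norms and low dimension.

**Theorem 4.2.** *Let the data be isotropic, with energies that either satisfy Assumption E or are identically one.*

1. *For all $D,N,L,\beta$, without (4), $\mathcal Q(f_{\rm lin})\ge c\,e^{-2T}/d$.*
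2. *If $a\equiv1$, or if $D\ge4$ and $N\ge\sqrt T$, then $\mathcal Q(f_{\rm lin})\ge T^{-C}$.*

These bounds also limit the ensemble interpretation. Suppose $\mathcal K'$ is the kernel of a CNN of fixed depth, $D\le3$, and $\mathcal K-w\mathcal K'$ is positive semidefinite on unnormalized images. Testing on $f_{\rm lin}$ gives $w=O(d\delta)$. Shallow members of the ensemble thus carry superpolynomially small weight.

### 4.2 Where the exponent comes from

We describe the mechanism informally. At effective depth $s=\beta l$, the gap $W_l=M_l(1-\cos\theta_l)$ follows a discrete form of
$$\partial_sW=c_1\Delta W-c_2W^{3/2}+c_3|\nabla\log(A/B)|^2 .$$
On the multi-sphere the last term vanishes. Then $\theta\approx1/s$, and the product of the Jacobians (3) decays polynomially. With random energies the last term has size $s^{-1-D/2}$, which exceeds the unforced terms, of size $s^{-3}$, exactly when $D<4$. The angles then stay well above $1/s$ and the Jacobians contract strongly.

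Directions therefore survive only for rare pairs of images, whose blurred energies nearly agree somewhere at every scale. There are about $\log T$ scales. At each one, agreement constrains about $(\log T)^D$ numbers, each to about $\log T$ bits. The product is $(\log T)^{D+2}$.

## 5 Learning at Large Depths

### 5.1 Training time and sample size

Take $n\ge2$ i.i.d. images with arbitrary real labels $y_1,\dots,y_n$, and let $Y^2=\frac1n\sum_m y_m^2$. Let $\mathcal H$ be the RKHS of $\mathcal K$, and write $\mathcal L(f)=\frac1{2n}\sum_m(f(\mathbf x^{(m)})-y_m)^2$. We denote by $\hat f_t$ either the gradient flow of $\mathcal L$ in $\mathcal H$, run from zero for time $t$, or the ridge estimator minimizing $\mathcal L(f)+\|f\|_{\mathcal H}^2/(2t)$. The case $t=\infty$ is the ridgeless limit.

**Theorem 5.1.** *Let $D\le3$ and let Assumption E hold. Let $f^*$ be a target with $\|f^*\|_{L^2}=1$ and $\mathbb E[f^*\mid a]=0$.*

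1. *For all six kernels and every $n$, $\ \|\hat f_t-f^*\|_{L^2}\ge1-Y\sqrt{t\delta}$.*
2. *For the three tangent kernels and $n\le\delta^{-1/4}$, with probability at least $1-\delta^{1/4}$,*
$$\|\hat f_t-f^*\|_{L^2}\ge1-Y\delta^{1/4}\quad\text{for all }t\in(0,\infty].$$
3. *For isotropic data and each kernel, some such target satisfies $\mathbb E\|\hat f_t-f^*\|_{L^2}^2\le1/T$ whenever the labels are noiseless and $n,t\ge\exp(C(\log T)^{D+2})$.*

Parts 1 and 2 apply to every linear function of a Gaussian image. On the multi-sphere, by contrast, $f_{\rm lin}$ is an eigenfunction of the trace and GAP kernels. Theorem 4.2 and inequality (10) below show that these kernels learn it with polynomial $n$ and $t$.

### 5.2 The balancing parameter

Let $\alpha=L^{-\gamma}$, and let $N$ grow as a fixed power of $L$. For $0\le\gamma<1/2$ we have $T\asymp L^{1-2\gamma}$, so Theorems 4.1 and 5.1 hold with $\log L$ in place of $\log T$. In particular, $\alpha=1$ has the same exponent as a network without skip connections. For $\gamma>1/2$, Theorem 6.1 of Barzilai et al. (2023) gives a linear limit. The only exponent that neither result excludes is $\gamma=1/2$, where $T\le1$ and Theorem 4.2 gives $\lambda^\perp\ge c/d$.

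## 6 Conclusion

For $D\le3$, arbitrarily small independent fluctuations of the pixel norms change the cost of depth from polynomial to $\exp((\log T)^{D+2+o(1)})$. Standard skip connections do not change this exponent.

Our two bounds on $\log(1/\lambda^\perp)$ differ by a factor $(\log\log T)^{D+1}$. They are asymptotic, and we make no numerical claim at practical depths. They concern infinitely wide, bias-free, stride-one networks without normalization layers. Correlated energies, and the sample complexity of ridgeless regression with the ResCGPK, remain open.

# Appendix

Throughout, $\ell=\log T$ and $\partial f(i)=f(i+e_1)-f(i)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Frequencies $\xi$ are represented in $[-\pi,\pi]^D$.

## A Basic Estimates

We use two published facts. Under Assumption E they read as follows.

**Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.2). For $u\in\mathbb R^d$ and $r>0$,
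$$\mathbb P\Big(\Big|\sum_iu_i(a_i-1)\Big|>r\Big)\le2\exp\big(-c\min(r^2/\|u\|_2^2,\ r/\|u\|_\infty)\big).$$

**Densities of projections** (Rudelson and Vershynin, 2015, Theorem 1.1). The orthogonal projection of $a$ onto any $m$-dimensional subspace has density at most $C^m$. Here $C$ is an absolute multiple of the bound on the density of $a_i$.

**Lemma A.1.** *Let $s=\beta l\ge2$. The following hold uniformly in $\beta\in(0,1]$.*

1. *The Fourier multiplier of $\Pi_l$ satisfies $|\hat\Pi_l(\xi)|\le e^{-cs|\xi|^2}$. For $|\xi|\le c$ it satisfies $\hat\Pi_l(\xi)\ge e^{-Cs|\xi|^2}$.*
2. *Each row $u$ of $\Pi_l$ has $\|u\|_2^2\le\|u\|_\infty\le C(s^{-1/2}+N^{-1})^D$. If $s\le N^2$, each row of $\partial\Pi_l$ has Euclidean norm at most $Cs^{-1/2-D/4}$.*
3. *If $0\le f\le1$ and $m\ge1$, the values of $Q^mf$ at adjacent pixels differ by at most $C(\beta m)^{-1/2}$.*

*Proof.* The multiplier $\hat P(\xi)=\prod_r\frac{\sin(q\xi_r/2)}{q\sin(\xi_r/2)}$ is positive near zero and satisfies $c|\xi|^2\le1-\hat P^2\le C|\xi|^2$. Since $\hat Q=1-\beta(1-\hat P^2)\ge0$, part 1 follows. Part 2 follows from part 1 by Fourier inversion and Parseval's identity.

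For part 3, write $Q^m=\mathbb E P^{2\nu}$ with $\nu\sim\mathrm{Bin}(m,\beta)$. On $\mathbb Z^D$, a row of $P^{2\nu}$ is a product of unimodal laws with largest atom at most $C(\nu+1)^{-1/2}$. A unit shift changes such a law in $\ell^1$ by twice its largest atom. Finally, $\mathbb E(\nu+1)^{-1}\le(\beta m)^{-1}$. ∎

**Lemma A.2.** *The function $\chi(u)=\kappa_1(1-u)-(1-u)$ is convex on $[0,2]$, with $0\le\chi'\le1$ and $\frac14u^{3/2}\le\chi(u)\le\frac12u^{3/2}$. For $l\ge1$, the gap $W_l=M_l(1-\cos\theta_l)$ satisfies*
$$W_{l+1}=(1-\beta)W_l+\beta P^2\big[W_l-M_l\chi(W_l/M_l)\big]+\beta F_l,\tag{5}$$
*where $\beta F_l=M_{l+1}-QM_l\ge0$. The right side of (5) is nondecreasing in $W_l\in[0,2M_l]$. If $\frac12\le A_l,B_l\le2$, then*
$$F_l\ge c\,(B_l\,\partial A_l-A_l\,\partial B_l)^2.\tag{6}$$

*Proof.* For $u=1-\cos\theta$ we have $\chi'(u)=\theta/\pi$ and
$$\sqrt{2u}\le\theta\le\pi\sqrt{u/2}.\tag{7}$$
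This gives the claims about $\chi$ and the monotonicity. To obtain (5), apply $P$ to (1) and subtract the result from $M_{l+1}$.

Since $A_{l+1}=QA_l$ and $B_{l+1}=QB_l$,
$$\big(M_{l+1}^2-(QM_l)^2\big)(i)=\tfrac12\sum_{y,y'}Q(i,y)Q(i,y')\Big(\sqrt{A_l(y)B_l(y')}-\sqrt{A_l(y')B_l(y)}\Big)^2 .$$
Hence $F_l\ge0$. For (6), keep only the terms $\{y,y'\}=\{i,i+e_1\}$ and use $Q(i,i)\ge c$ and $Q(i,i+e_1)\ge c\beta$. ∎

## B Proof of Theorem 4.1(1)

Put $U=T^{1/p}$ and $l_0=\lceil\sqrt U/\beta\rceil$. We first deduce the theorem from the following proposition, and then prove the proposition through three lemmas.

**Proposition B.1.** *Let $\delta_0=\exp(-c\,\ell^{D+2}/(\log\ell)^{D+1})$ for a small $c>0$. There is an event $\mathcal E$, determined by $(a,b)$ and of probability at least $1-\delta_0$, on which:*

1. *$a,b\le T$, and $\frac12\le A_l,B_l\le2$ for all $l\ge l_0$.*
2. *There are layers $l_0<l_1<l_2<l_3\le L$ such that, for every choice of directions,*
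$$\|R_{l_2-1}\cdots R_{l_1}\|_\infty\le e^{-\ell^6},\qquad\|R_{l_3-1}\cdots R_{l_2}\|_\infty\le e^{-\ell^6}.$$

*Proof of Theorem 4.1(1).* Work on $\mathcal E$, and mark quantities computed from $(\mathbf x^\circ,\mathbf z^\circ)$ with a circle. The arrays $M_l$ are the same for both pairs, and $k_0^\circ\ge k_0$. Since $\kappa_1$ is increasing and convex, (1) gives inductively
$$0\le k^\circ_{l+1}-k_{l+1}\le R_l^\circ(k_l^\circ-k_l).$$
Thus $\|k_l^\circ-k_l\|_\infty\le2Te^{-\ell^6}$ for $l\ge l_2$. For these $l$ we have $M_l\ge\frac12$. As $\arccos$ is $\frac12$-Hölder, it follows that $\|\theta_l^\circ-\theta_l\|_\infty\le C\sqrt T e^{-\ell^6/2}$.

By (2), both $\|h_l\|_\infty$ and $\|h_l^\circ\|_\infty$ are at most $2T^2$. Subtracting the two copies of (2) gives
$$\big\|h^\circ_{l+1}-h_{l+1}-R_l^\circ(h_l^\circ-h_l)\big\|_\infty\le C\beta T^2\|\theta^\circ_l-\theta_l\|_\infty .$$
Iterating from $l_2$ and using the second contraction, we get
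$$\|h_L^\circ-h_L\|_\infty\le4T^2e^{-\ell^6}+CT^{7/2}e^{-\ell^6/2}.$$
So both equivariant kernels satisfy $|\mathcal K-\mathcal K^\circ|\le e^{-\ell^6/3}$ on $\mathcal E$.

The diagonal $\mathcal K(\mathbf x,\mathbf x)$ is at most $1+2T$ times a fixed weighted average of the energies. Hence $\mathcal K$ and $\mathcal K^\circ$ have fourth moments at most $CT^4$. By Cauchy–Schwarz on the complement of $\mathcal E$,
$$\mathbb E|\mathcal K-\mathcal K^\circ|^2\le e^{-2\ell^6/3}+CT^2\sqrt{\delta_0}\le\delta^2$$
for a suitable constant in $\delta$. We choose it so that also $\delta\ge\delta_0$.

Shifted images satisfy Assumption E too, so the triangle inequality extends the bound to the trace and GAP kernels. If $\mathbb E[f\mid a]=0$, then $\mathcal K^\circ$ contributes nothing to $\mathcal Q(f)$. Cauchy–Schwarz then gives $\lambda^\perp\le\|\mathcal K-\mathcal K^\circ\|_{L^2}$. ∎

**Lemma B.1.** *Let $\mathcal G$ be the event that $a,b\le T$ and that, at all pixels and all layers with $\sqrt U\le\beta l\le U$,*
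$$|A_l-1|,\ |B_l-1|\le(\beta l)^{-1/5},\qquad|\partial A_l|,\ |\partial B_l|\le(\beta l)^{1/20-1/2-D/4}.$$
*Then $\mathbb P(\mathcal G)\ge1-\exp(-T^c)$.*

*Proof.* Here $\beta l\le U\le N$. By Lemma A.1(2) and Bernstein's inequality, each displayed bound fails with probability at most $2\exp(-c(\beta l)^{1/20})$. Each energy exceeds $T$ with probability at most $Ce^{-cT}$. By (4), there are only polynomially many conditions. ∎

We now fix a sequence of scales and a grid at each scale. For $1\le j\le J$, let
$$J=\Big\lfloor\frac{\ell}{10p\log\ell}\Big\rfloor,\qquad g=\Big\lfloor\frac{\ell}{2000p\log\ell}\Big\rfloor,\qquad s_j=\sqrt U\,\ell^{4j},\qquad\sigma_j=s_j^{-1/2-D/4},$$
$$\Delta_j=\lfloor\sqrt{s_j}/\ell^9\rfloor,\qquad\Gamma_j=\{0,\Delta_j,\dots,(g-1)\Delta_j\}^D.$$
The *window* of scale $j$ consists of the layers with $s_j\le\beta l\le4s_j$. Since $s_J\le U^{0.9}$, all windows lie in the range of Lemma B.1.

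At a layer $l$ in this window, call a pixel $i$ *flat* if
$$|\partial(A_l-B_l)(i)|\le s_j^{-1/8}\sigma_j.$$
Call the scale $j$ *flat* if, at some layer in its window, some translate of $\Gamma_j$ consists entirely of flat pixels.

**Lemma B.2.** *The probability that $\mathcal G$ holds and all $J$ scales are flat is at most $U^{-Jg^D/40}$.*

*Proof.* For each $j$, fix a layer $l(j)$ in its window and a translate $\Gamma'_j$ of $\Gamma_j$. There are at most $(Ld)^J\le T^{4pJ}$ such choices. We bound the probability that $\mathcal G$ holds and all the chosen pixels are flat.

*Separating the scales.* Let $\tilde\Pi_j$ be $\Pi_{l(j)}$ with the frequencies $|\xi|>\ell/\sqrt{s_j}$ removed. On $\mathcal G$, this changes $\partial(A_{l(j)}-B_{l(j)})$ by at most $2T\sqrt d\,e^{-c\ell^2}$, which is below the flatness threshold. For $y\in\Gamma_j'$, let $u_{j,y}\in\mathbb R^d$ be row $y$ of $\sigma_j^{-1}\partial\tilde\Pi_j$. Our event implies
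$$|\langle u_{j,y},a-b\rangle|\le2s_j^{-1/8}\le2U^{-1/16}\qquad\text{for all }j\text{ and }y\in\Gamma_j'.\tag{8}$$

*Constructing dual vectors.* Fix $j$ and $y\in\Gamma_j'$, and write $s=s_j$. Since $N\ge s$, there is $\omega\in\frac{2\pi}N\mathbb Z$ with $1\le\omega\ell\sqrt s\le2$. For the same reason, the set $\Omega$ of torus frequencies in $s^{-1/2}[1,2]^D$ has size at least $c\,d\,s^{-D/2}$. Define
$$\psi(y')=\Bigg(\prod_{r=1}^D\prod_{v}\frac{e^{\mathrm i\omega y'_r}-e^{\mathrm i\omega v}}{e^{\mathrm i\omega y_r}-e^{\mathrm i\omega v}}\Bigg)\cdot\frac1{|\Omega|}\sum_{\xi\in\Omega}e^{\mathrm i\xi\cdot(y'-y)},$$
where $v$ runs over the $g-1$ values other than $y_r$ that the $r$-th coordinate takes on $\Gamma_j'$. Then $\psi(y)=1$, and $\psi$ vanishes on the rest of $\Gamma'_j$.

We have $\omega\Delta_j\asymp\ell^{-10}$ and $g\omega\Delta_j<1$, so each denominator has modulus at least $c\ell^{-10}$. The double product is therefore at most $\ell^{11Dg}\le U^{1/60}$ in modulus, and
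$$\|\psi\|_2\le U^{1/60}\sqrt{d/|\Omega|}\le CU^{1/60}s^{D/4}.$$

The spectrum of $\psi$ lies in $s^{-1/2}[1,4]^D$. By Lemma A.1(1), the multiplier of $\sigma_j^{-1}\partial\tilde\Pi_j$ has modulus at least $cs^{D/4}$ there. Hence $\sigma_j^{-1}\partial\tilde\Pi_j\phi=\psi$ has a solution $\phi$ with the same spectrum and $\|\phi\|_2\le CU^{1/60}$.

The real part of $\phi$ has inner product one with $u_{j,y}$ and zero with the other vectors of scale $j$. It is also orthogonal to every vector of a scale $j'>j$, because those have spectrum in $|\xi|\le\ell/\sqrt{s_{j'}}<s^{-1/2}$. So $u_{j,y}$ is at distance at least $U^{-1/50}$ from the span of all other vectors of scales $j'\ge j$.

*Bounding the probability.* Order the $m=Jg^D$ vectors by decreasing $j$. Gram–Schmidt shows that their Gram determinant is at least $U^{-2m/50}$. By the bound on densities of projections, the vector $(\langle u_{j,y},a\rangle)_{j,y}$ has density at most $(CU^{1/50})^m$.

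Conditionally on $b$, (8) confines this vector to a cube of side $4U^{-1/16}$. Thus (8) has probability at most $U^{-m/30}$. Since $g\to\infty$, the union bound gives $T^{4pJ}U^{-m/30}\le U^{-m/40}$. ∎

**Lemma B.3.** *Suppose $\mathcal G$ holds and scale $j$ is not flat. Then, for any directions, $\theta_l\ge c\,\ell^{13/2}/s_j$ at every pixel and every layer with $2s_j\le\beta l\le4s_j$.*

*Proof.* Write $s=s_j$, $m=\lceil s/(\beta\ell^8)\rceil$ and $\tau=\beta m\asymp s/\ell^8$. The layers $r=l-m,\dots,l$ lie in the window. Let $E_r$ be the set of pixels that are not flat at layer $r$.

*The source term.* On $\mathcal G$,
$$|B_r\,\partial A_r-A_r\,\partial B_r-\partial(A_r-B_r)|\le2s^{-3/20}\sigma_j\le\tfrac12s^{-1/8}\sigma_j .$$
So on $E_r$, inequality (6) gives
$$F_r\ge cs^{-5/4-D/2}\ge cs^{-11/4}\ge\tau^{-3}.$$
This is the essential use of $D\le3$.

*A subsolution.* Let $\tilde Q=(1-\beta)I+\beta(1-1/\tau)P^2$, and define
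$$V_{l-m}=0,\qquad V_{r+1}=\tilde QV_r+\beta\tau^{-3}\mathbf 1_{E_r}.$$
For $r\le l$ we have $0\le V_r\le\tau^{-2}$. Hence $M_r\chi(V_r/M_r)\le\frac12V_r^{3/2}M_r^{-1/2}\le V_r/\tau$. The monotonicity of (5) now gives $W_r\ge V_r$ by induction.

We can write $\tilde Q=(1-1/m)Q'$, where $Q'=(1-\beta')I+\beta'P^2$ and $\beta/2\le\beta'\le\beta$. Since $(1-1/m)^u\ge e^{-1}$ for $u<m$,
$$W_l\ge e^{-1}\beta\tau^{-3}\sum_{m/2\le u<m}(Q')^u\mathbf 1_{E_{l-1-u}}.$$

*Spreading to every pixel.* Each $E_r$ meets every translate of $\Gamma_j$. Hence the values of $(Q')^u\mathbf 1_{E_r}$ on any translate sum to at least one. For $u\ge m/2$, Lemma A.1(3) shows that these values differ by at most $Cg\Delta_j/\sqrt\tau\le C\ell^{-4}$. Each is therefore at least $g^{-D}-C\ell^{-4}\ge\ell^{-3}$.

It follows that $W_l\ge c\tau^{-2}\ell^{-3}$ everywhere. By (7) and $M_l\le2$, we conclude that $\theta_l\ge\sqrt{W_l}\ge c\,\ell^{13/2}/s$. ∎

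*Proof of Proposition B.1.* Let $\mathcal E$ be the event that $\mathcal G$ holds and some scale $j$ is not flat. Lemmas B.1 and B.2 give its probability, because $Jg^D\log U\asymp\ell^{D+2}/(\log\ell)^{D+1}$.

The bounds in part 1 hold at layer $l_0$ and are preserved by averaging. For part 2, take $l_r=\lceil(r+1)s_j/\beta\rceil$ for $r=1,2,3$. By (3), $\|R_l\|_\infty\le1-\beta\min_i\theta_l(i)/\pi$. Lemma B.3 therefore bounds each of the two products by $\exp(-c\ell^{13/2})\le e^{-\ell^6}$. ∎

## C Lower Bounds on the Eigenvalues

In this section the data are isotropic. The quantities $\theta_l$, $W_l$ and $R_l$ refer to recursion (1) with energies $a,b$, started from $k_0=0$. Then $k_l\ge0$, so $\theta_l\le\pi/2$.

**Lemma C.1.** *For all six kernels and all $N,L,\beta$,*
$$\mathcal Q(f_{\rm lin})\ge\frac1{C_0d}\,\mathbb E\Big[a_0b_0\exp\Big(-\beta\sum_{l=0}^{L-1}(\Pi_l\theta_l)(0)\Big)\Big].\tag{9}$$

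*Proof.* The function $f_{\rm lin}$ and the data are shift invariant, so the three heads give the same value. The tangent kernel exceeds the Gaussian process kernel by a positive semidefinite kernel. It therefore suffices to treat the equivariant ResCGPK.

Let $t_i$ be the cosine between $\mathbf x_i$ and $\mathbf z_i$. The kernel is unchanged when one orthogonal map is applied to both of these pixels. The cross terms between different pixels therefore vanish, and
$$\mathcal Q(f_{\rm lin})=\frac1d\sum_i\mathbb E\big[\sqrt{a_ib_i}\,t_i\,\mathcal K\big].$$

For fixed energies, $\mathcal K$ is a power series in $(t_i)_i$ with nonnegative, summable coefficients. The coefficient of $t_i$ is $\mathbf R(0,i)\sqrt{a_ib_i}$, where $\mathbf R=R_{L-1}\cdots R_0$. All monomials have nonnegative mean, and $\mathbb Et_i^2=1/C_0$. Keeping only the linear terms and using stationarity gives
$$\mathcal Q(f_{\rm lin})\ge\frac1{C_0d}\,\mathbb E\Big[a_0b_0\sum_i\mathbf R(i,0)\Big].$$

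Now start a walk at pixel $0$. At block $l$ it rests with probability $1-\beta$. Otherwise it takes a $P_l$-step to a pixel $X_l$, collects the factor $1-\theta_l(X_l)/\pi$, and takes a $P$-step. By (3), $\sum_i\mathbf R(i,0)$ is the expected product of the collected factors. Given that block $l$ is used, $X_l$ has law $\Pi_l(0,\cdot)$. Since $1-\theta/\pi\ge e^{-\theta}$ on $[0,\pi/2]$, Jensen's inequality gives (9). ∎

**Lemma C.2.** *Let $u_0=2$ and $u_{m+1}=u_m-\beta\chi(u_m)$. Then $u_m\le C(\beta m)^{-2}$. If $a,b\le\mu$ and $1\le r\le l$, then*
$$W_l\le\mu u_{l-r}+Q^{l-r}|A_r-B_r|.$$

*Proof.* Convexity of $u^{-1/2}$ and Lemma A.2 give $u_{m+1}^{-1/2}\ge u_m^{-1/2}+\beta/8$. This proves the first claim.

Put $Z_l=M_l-Q^{l-r}M_r$, so that $Z_r=0$ and $Z_{l+1}=QZ_l+\beta F_l\ge0$. Since $\chi$ is convex with $\chi(0)=0$, and $M_l\le\mu$, we have $M_l\chi(W_l/M_l)\ge\mu\chi(W_l/\mu)$. The map $w\mapsto w-\mu\chi(w/\mu)$ is nondecreasing and 1-Lipschitz. Starting from $W_r\le2\mu$, induction in (5) therefore gives $W_l\le\mu u_{l-r}+Z_l$. Finally,
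$$Z_l\le Q^{l-r}\Big[\frac{A_r+B_r}2-\sqrt{A_rB_r}\Big]\le Q^{l-r}|A_r-B_r|.\qquad∎$$

### C.1 Proof of Theorem 4.1(2)

Let $\mathcal A$ be the set of energy arrays such that $a\le\ell^2$, $a_0\ge1/T$, and $A_l\ge\frac12$ whenever $\ell^3\le\beta l\le T$. By Lemma A.1(2) and Bernstein's inequality, the last condition fails at a given pixel and layer with probability at most $2e^{-c\ell^{3/2}}$. Together with Assumption E and (4), this gives $\mathbb P(\mathcal A)\ge\frac12$.

*Counting blurred energy profiles.* Consider a power of two $r\le L$ with $\beta r\ge\ell^3/4$, and put $\rho=\lceil C_1\sqrt{\beta r\ell}\rceil$. Extend all arrays periodically to $\mathbb Z^D$. For $l'\le8r$, the row $\Pi_{l'}(0,\cdot)$ is the law of a sum of independent, bounded, centered steps of total variance $O(\beta r)$. For large $C_1$, Bernstein's inequality for bounded variables shows that it has mass at most $T^{-3}$ outside the box $\Lambda_r=[-\rho,\rho]^D$.

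For $a\in\mathcal A$, let $\tilde a$ agree with $a$ on $[-2\rho,2\rho]^D$ and have period $4\rho+1$ in each coordinate. Then $|\Pi_ra-\Pi_r\tilde a|\le\ell^2T^{-3}$ on $\Lambda_r$.

The Fourier coefficients of $\tilde a$ have modulus at most $\ell^2$. By Lemma A.1(1), for large $C_2$ the frequencies $|\xi|>C_2\sqrt{\ell/(\beta r)}$ contribute at most $T^{-3}$ to $\Pi_r\tilde a$. At most $C\ell^D$ frequencies remain. Round their coefficients to accuracy $T^{-3}$. There are at most $\exp(C\ell^{D+1})$ possible outcomes, and two arrays $a,b\in\mathcal A$ with the same outcome satisfy
$$|A_r-B_r|\le T^{-2}\quad\text{on }\Lambda_r .$$

There are at most $C\ell$ values of $r$. Their joint outcomes partition $\mathcal A$ into at most $\exp(C\ell^{D+2})$ classes. Since $a$ and $b$ are i.i.d., Cauchy–Schwarz shows that they fall in a common class with probability at least $\frac14\exp(-C\ell^{D+2})$.

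*Bounding the angles on this event.* Let $l<L$ with $\beta l\ge\ell^3$, and choose the power of two $r\in(l/4,l/2]$. Then $\Pi_lQ^{l-r}=\Pi_{2l-r}$ and $2l-r\le8r$. Lemma C.2 with $\mu=\ell^2$ gives
$$(\Pi_lW_l)(0)\le C\ell^2(\beta l)^{-2}+T^{-2}+\ell^2T^{-3}\le C\ell^2(\beta l)^{-2}.$$
Since $M_l\ge\frac12$, inequality (7) gives $\theta_l\le\pi\sqrt{W_l}$, and so $(\Pi_l\theta_l)(0)\le C\ell/(\beta l)$.

For the earlier layers we use $\theta_l\le\pi/2$. Altogether, $\beta\sum_l(\Pi_l\theta_l)(0)\le C\ell^3$. Inequality (9) now yields
$$\mathcal Q(f_{\rm lin})\ge\frac{1}{4C_0dT^2}\exp\big(-C\ell^{D+2}-C\ell^3\big).$$
This proves the claim, since $D+2\ge3$ and $d\le T^{3p}$. ∎

### C.2 Proof of Theorem 4.2

Under either hypothesis on the energies, $\mathbb E\log a_0$ is finite. Jensen's inequality and stationarity turn (9) into
$$\mathcal Q(f_{\rm lin})\ge\frac cd\exp\Big(-\beta\sum_{l<L}\mathbb E\theta_l(0)\Big).$$
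Part 1 follows from $\theta_l\le\pi/2$.

In both cases of part 2, we have $\operatorname{Var}A_l(0)\le C(\beta l)^{-2}$ for $2\le\beta l\le T$. This is trivial for $a\equiv1$, and otherwise follows from Lemma A.1(2).

Put $w_l=\mathbb EW_l(0)$ and $v_l=1-\mathbb EM_l(0)$. Then $v_l=\operatorname{Var}\sqrt{A_l(0)}\le\operatorname{Var}A_l(0)$, and $v_l$ is nonincreasing for $l\ge1$ because $F_l\ge0$. The function $M\chi(W/M)$ is jointly convex and nonincreasing in $M$. Taking expectations in (5) therefore gives
$$w_{l+1}\le w_l-\beta\chi(w_l)+v_l-v_{l+1}.$$
As in Lemma C.2, induction yields $w_l\le u_{l-r}+v_r-v_l$. Choosing $r=\lceil l/2\rceil$ gives $w_l\le C(\beta l)^{-2}$ for $\beta l\ge4$.

By (7) and Chebyshev's inequality,
$$\mathbb E\theta_l(0)\le\pi\sqrt{w_l}+\pi\,\mathbb P\big(M_l(0)<\tfrac12\big)\le C/(\beta l).$$
Hence $\beta\sum_l\mathbb E\theta_l(0)\le C\log T$. Since $d\le T^{pD}$, part 2 follows. ∎

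## D Proof of Theorem 5.1

For $f\in\mathcal H$, the reproducing property and Theorem 4.1(1) give
$$|\langle f,f^*\rangle_{L^2}|\le\|f\|_{\mathcal H}\sqrt{\mathcal Q(f^*)}\le\sqrt\delta\,\|f\|_{\mathcal H}.$$
Thus $\|f-f^*\|_{L^2}\ge1-\sqrt\delta\,\|f\|_{\mathcal H}$. For parts 1 and 2 it remains to bound $\|\hat f_t\|_{\mathcal H}$.

**Part 1.** For the ridge estimator, comparison with $f=0$ gives $\|\hat f_t\|_{\mathcal H}^2\le tY^2$. For gradient flow,
$$\|\hat f_t\|_{\mathcal H}^2\le t\int_0^t\|\partial_s\hat f_s\|_{\mathcal H}^2\,ds\le t\,\mathcal L(0)\le tY^2.$$

**Part 2.** Unrolling (2) writes the equivariant ResCNTK as a sum of products of positive semidefinite kernels. Among its terms is
$$\mathcal V(\mathbf x,\mathbf z)=\beta\Big(R_{L-1}\cdots R_{l_0+1}P\big[M_{l_0}\kappa_1(\cos\theta_{l_0})\big]\Big)(0),$$
and the remainder is positive semidefinite. The kernel $\mathcal V$ is pointwise nonnegative. On the event $\mathcal E$ for the pair $(\mathbf x,\mathbf z)$, Proposition B.1 gives $\mathcal V(\mathbf x,\mathbf z)\le2\beta e^{-\ell^6}$. It also gives $\mathcal V(\mathbf x,\mathbf x)\ge\beta/2$, since $R_l=Q$ for $l\ge1$ when the two images coincide.

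With probability at least $1-n^2d^2\delta_0\ge1-\delta^{1/4}$, the event $\mathcal E$ holds for all shifts of all pairs of distinct training images. For each head, the matrix obtained from $\mathcal V$ then has diagonal entries at least $\beta/(2d)$ and off-diagonal entries in $[0,2\beta e^{-\ell^6}]$. By Gershgorin's theorem, the ResCNTK matrix has least eigenvalue at least $\beta/(4d)$.

Every $\hat f_t$ lies in the span of the kernel sections at the training images. Its vector of training values has norm at most $\|y\|_2$. Hence
$$\|\hat f_t\|_{\mathcal H}^2\le4dnY^2/\beta\le\delta^{-1/2}Y^2,$$
where we used $n\le\delta^{-1/4}$ and the fact that $d/\beta$ is polynomial in $T$.

**Part 3.** Let $f^*$ be a unit eigenfunction with eigenvalue $\lambda>0$, so that $\|f^*\|_{\mathcal H}^2=1/\lambda$. Let $S$ and $S_n$ be the population and empirical covariance operators on $\mathcal H$.

With noiseless labels, the error $e=f^*-\hat f_t$ equals $\exp(-tS_n)f^*$ or $(I+tS_n)^{-1}f^*$. In both cases $\|e\|^2_{\mathcal H}\le1/\lambda$ and $\langle e,S_ne\rangle_{\mathcal H}\le1/(t\lambda)$. Moreover,
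$$\mathbb E\|S-S_n\|_{\rm HS}^2\le\mathbb E\,\mathcal K(\mathbf x,\mathbf x)^2/n\le CT^2/n.$$
Since $\|e\|_{L^2}^2=\langle e,Se\rangle_{\mathcal H}$, we obtain
$$\mathbb E\|\hat f_t-f^*\|_{L^2}^2\le\frac1\lambda\Big(\frac1t+\frac{CT}{\sqrt n}\Big).\tag{10}$$
Take the eigenfunction with $\mathbb E[f^*\mid a]=0$ and $\lambda=\lambda^\perp$, and apply Theorem 4.1(2). ∎
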